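# Between Gini and Misclassification: A Nearly Minimax Criterion for Growing Classification Trees

Claude

*Autonomous unpublished manuscript*

Classification trees are judged by misclassification rate but grown with an auxiliary criterion such as the Gini index or entropy. Proper scoring rules supply a wealth of such criteria, and we ask which is best. Our yardstick is the depth a greedy tree needs to come within $\varepsilon$ of the misclassification rate of the best tree of depth $k$, in the worst case over binary responses with conditionally independent predictors.

We show that every fixed strictly concave criterion needs depth of order at least $k/\varepsilon$. Tuning within the Beta family can improve this order by at most a logarithmic factor.

We construct a different one-parameter family that joins the Gini index to misclassification rate. A suitable member needs depth of order only $(k/\sqrt\varepsilon)\log^5(1/\varepsilon)$, whatever the class prior, the number of predictors and their noise levels. This is optimal up to the logarithm: no criterion, however tuned, can do with less than order $k/\sqrt\varepsilon$.

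**Keywords:** Proper scoring rules, information criteria, greedy trees, Gini index, minimax regret.

## 1 Introduction

We consider a binary response $Y$ and trees that are grown one split at a time. Two criteria are involved:

- the primary criterion, misclassification rate, by which the finished tree is judged;
- an auxiliary criterion $K(q)$, concave in the class 1 probability $q$ of a node, by which splits are chosen.

The primary criterion is a poor guide for growing because it sees no value in a split that leaves the majority class unchanged (Breiman et al. 1984). The auxiliary criterion repairs this, but it also rewards splits that will never change a classification.

Buja, Stuetzle and Shen (2005), henceforth BSS, identify the auxiliary criteria with the lower envelopes of proper scoring rules, or "$p$-losses". They arrange the usual ones in a Beta family that approaches misclassification loss, and they propose to tune a loss as one tunes a bandwidth. This suggests a question: among *all* $p$-losses, which one grows the trees that classify best, and does it lie in the Beta family?

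Some assumption is needed, since every criterion fails when $Y$ is the parity of two among many predictors. We assume that the predictors are independent given $Y$, the standard model of sequential diagnosis. The depth of a tree is then the number of measurements allowed per case. Our findings are as follows:

- **A trade-off.** A criterion that is too close to misclassification rate has regret of constant order, and one that is too far from it wastes splits. The two effects together force depth of order $k/\sqrt\varepsilon$.
- **The Beta family does not resolve the trade-off.** Its members need depth of order at least $k/(\varepsilon\log(1/\varepsilon))$, even when they are chosen with knowledge of $k$ and $\varepsilon$.
- **Another family does.** Its weight functions have a spike at $q=1/2$ with tails that decay like $1/|q-1/2|$. It attains $k/\sqrt\varepsilon$ up to logarithms.

The closest earlier work is that of Chen, Hassani, Karbasi and Krause (2015). For conditionally independent predictors they show that greedy entropy reduction gathers nearly optimal mutual information, with a bound that depends on a separability parameter of the noise. Chen, Hassani and Krause (2017) treat error probability. Their greedy rule reaches error $\delta$ at a depth that depends on the noise level, provided the competing tree has error well below $\delta$. Both articles allow many classes, whereas we treat two.

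Under other assumptions, Kearns and Mansour (1999) compare Gini, entropy and the semi-circle $2\sqrt{q(1-q)}$ as boosters of weak learners. Blanc, Lange and Tan (2020) prove an additive guarantee of our type for monotone functions under product distributions, with the same dependence on $\varepsilon$ for all strongly concave criteria. We know of no earlier result that optimizes an additive guarantee over all criteria, nor of a greedy guarantee in our model whose depth grows more slowly than $1/\varepsilon$.

## 2 Information Criteria and Their Regret

### 2.1 Definition of regret

Let the predictors $X_1,\dots,X_d$ take finitely many values and be independent given $Y$. A split on $X_e$ creates one child for each value of $X_e$. Repeating an earlier split is permitted and changes nothing. All probabilities are population values.

An *information criterion* is a continuous concave function $K\not\equiv0$ on $[0,1]$ with $K(0)=K(1)=0$. As in BSS, we write a supporting line at $q$ as
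$$p\mapsto p\,L_1(1-q)+(1-p)\,L_0(q).$$
The weight function is $\omega=-K''$, which may have atoms. If $K$ is strictly concave, $L_1$ and $L_0$ form a $p$-loss. The Beta family has $\omega(q)=q^{\alpha-1}(1-q)^{\beta-1}$, and $\alpha=\beta=-1/2,\,0,\,1$ give the semi-circle, entropy and Gini.

The *gain* of a split is $K(q)-E\,K(q')$, where $q'$ is the class 1 probability of the child. A *greedy tree* $G_m$ uses a split of maximal gain at every node down to depth $m$. With $M(q)=\min(q,1-q)$, the misclassification rate of a tree is $\mathrm{err}(T)=E\,M(q_{\rm leaf})$.

**Definition:** The *regret* of $K$ is
$$R_K(k,m)=\sup\,[\,\mathrm{err}(G_m)-\mathrm{err}(T)\,].$$
The supremum is over all $d$, all distributions as above, all greedy trees $G_m$, and all trees $T$ of depth at most $k$.

### 2.2 A new family of criteria

For $0\le h\le1$ define
$$K_h(q)=M(q)+\tfrac14\Big[\,1-|2q-1|^{1+h}-(1-|2q-1|)^{1+h}\Big]. \tag{1}$$
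Its weight function is
$$\omega_h=(1-h)\,\delta_{1/2}+h(1+h)\Big[\,|2q-1|^{h-1}+(1-|2q-1|)^{h-1}\Big],$$
so $K_h$ is the envelope of a $p$-loss for every $h>0$. The two ends of the family are familiar:

- $h=0$: misclassification rate, $K_0=M$.
- $h=1$: the Gini index, $K_1(q)=2q(1-q)$.

### 2.3 The minimax regret

**Theorem 1:** Let $2\le k\le m$.

(a) Every information criterion has $R_K(k,m)\ge (k/m)^2/2500$.

(b) Every strictly concave criterion has $R_K(k,m)\ge c_K\,k/m$, where $c_K>0$ depends only on $K$.

(c) Every member of the Beta family with $\alpha,\beta\ge-1/2$ has
$$R_K(k,m)\ge \frac{k}{200\,m\log(240\,m/k)}.$$

**Theorem 2:** There are absolute constants $h_0>0$ and $C$ with the following property. If $0<h\le h_0$, $\ell=\log(1/h)$ and $m\ge Ck\ell^3/h$, then
$$R_{K_h}(k,m)\le Ch^2\ell^4 .$$

For large $m/k$ we may take $h=C(k/m)\log^3(m/k)$. For bounded $m/k$ we use $R_K\le1/2$. Hence, for all $2\le k\le m$,
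$$\frac1{2500}\Big(\frac km\Big)^2\ \le\ \inf_K R_K(k,m)\ \le\ C'\Big(\frac km\Big)^2\log^{10}\frac{2m}{k}.$$
The parameter $h$ acts as a bandwidth. It should shrink roughly in inverse proportion to the depth one intends to grow.

## 3 Lower Bounds

### 3.1 One-sided predictors

Describe a node by the probabilities $(a,b)$ of reaching it with $Y=1$ and with $Y=0$. Put $\mathcal K(a,b)=(a+b)K(a/(a+b))$. This function is concave and vanishes at pure nodes. We use two kinds of binary predictor, and list their gains multiplied by $a+b$:

- A *rule-in* predictor of rate $p$ fires with probability $p$ in class 1 and never in class 0. Its gain is $\mathcal K(a,b)-\mathcal K((1-p)a,b)$.
- A *rule-out* predictor of rate $\delta$ fires with probability $\delta$ in class 0 and never in class 1. Its gain is $\mathcal K(a,b)-\mathcal K(a,(1-\delta)b)$.

A tree built from these has only one impure node at each depth.

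For given odds $o$, fix a supporting line at $q=o/(1+o)$ and abbreviate
$$l_0(o)=L_0(q),\qquad l_1(o)=L_1(1-q),\qquad \lambda(o)=l_0(o)/l_1(o)\in[0,\infty].$$
Both $l_0$ and $l_1$ are nonnegative, and they do not both vanish. We have $\mathcal K(a,b)\le a\,l_1(o)+b\,l_0(o)$, with equality when $a/b=o$. By concavity, the one-sided partial derivatives satisfy
$$\partial_a\mathcal K\le l_1(o),\qquad \partial_b\mathcal K\ge l_0(o)\qquad\text{where } a/b>o, \tag{2}$$
and both inequalities are reversed where $a/b<o$.

### 3.2 Two ways to mislead a criterion

Misclassification rate has $\lambda(o)=0$ for $o<1$. Thus $\lambda$ measures the distance of a criterion from the primary one.

**Proposition 1:** If $2\le k\le m$ and $\lambda(1/2)\le k/(120m)$, then $R_K(k,m)\ge1/36$.

Proof: Start from $(a,b)=(1/9,8/9)$. Offer $m$ rule-in predictors of rate $1/(4m)$, and $k$ rule-out predictors of rate $\delta=1-16^{-1/k}\le(\log16)/k$. The tree that uses all rule-out predictors has error $1/18$.

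As long as only rule-in predictors have been used, the impure node has $1/12\le a\le1/9$ and $b=8/9$. One rule-out split would raise its odds to at most $1/2$. By the reverse of (2) with $o=1/2$, a rule-in split gains at least $l_1/(48m)$, while a rule-out split gains at most $(8/9)\delta l_0<l_1/(48m)$. The greedy tree therefore uses rule-in predictors throughout, and its error is at least $1/12$. ∎

**Proposition 2:** If $k\le m$ and $1/2\le o<1$, then
$$R_K(k,m)\ge\tfrac16\,(1-\sqrt o)\,\min(\lambda(o),1)\,k/m .$$

Proof: We may assume $\lambda(o)>0$. Start from $a+b=1$ and $a/b=\sqrt o$, so that $a>0.4$. Offer $m$ rule-out predictors of rate $\delta=(1-\sqrt o)/m$, and $k$ rule-in predictors of rate $p=\delta\min(\lambda(o),1)/2$.

As long as only rule-out predictors have been used, the odds of the impure node stay in $[\sqrt o,1]$. One rule-in split would leave them at least $o$. By (2), a rule-out split gains at least $\delta a\,l_0(o)$, while a rule-in split gains at most $pa\,l_1(o)\le\delta a\,l_0(o)/2$. The greedy tree therefore uses rule-out predictors throughout, and its error remains $a$.

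The $k$ rule-in predictors give error $a(1-p)^k$. Since $kp<0.15$, the difference is at least $0.4\cdot0.9\,kp$. ∎

### 3.3 Proof of Theorem 1

For (a), either Proposition 1 applies, or $\lambda(1/2)>k/(120m)$ and Proposition 2 with $o=1/2$ gives the claim. For (b), strict concavity implies $\lambda(1/2)>0$, and Proposition 2 applies again.

For (c), exchange the class labels if necessary so that $\lambda(1)\ge1$. Put $\kappa=k/(120m)$. By Proposition 1 we may assume $\lambda(1/2)>\kappa$. Recall that $L_0'(q)=q\omega(q)$ and $L_1'(1-q)=(1-q)\omega(q)$. Because $q\le1-q\le2q$ on $[1/3,1/2]$,
$$l_1(1/2)\ge l_0(1)-l_0(1/2),\qquad l_1(o)\le l_1(1)+2l_0(1)\le3l_0(1)\quad(1/2\le o\le1).$$
The first inequality gives $l_0(1/2)\ge(\kappa/2)\,l_0(1)$. On the logit scale,
$$l_0(o)=\int_{-\infty}^{\log o}\frac{\exp((\alpha+1)\theta)}{(1+\exp\theta)^{\alpha+\beta+1}}\,d\theta .$$
The integrand is log-concave, and hence so is $l_0$ as a function of $\log o$. Take $t=1/\log(2/\kappa)$ and $o=2^{-t}$. Then
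$$l_0(o)\ge(\kappa/2)^t\,l_0(1)=\exp(-1)\,l_0(1).$$
Thus $\lambda(o)\ge\exp(-1)/3$. Since $1-\sqrt o\ge t/4$, Proposition 2 completes the proof. ∎

The trouble with the Beta family lies in its light tails. A Beta weight can be sharply concentrated at $1/2$ only by becoming blind to splits that take place elsewhere.

## 4 The Structure of Gains under $K_h$

From here on $K=K_h$, where $h$ is below a sufficiently small absolute constant, and $\ell=\log(1/h)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $c,C$ denote positive absolute constants.

### 4.1 A symmetric scale

We describe a node by $u=2q-1$ and put $x=|u|$ and $r=x(1-x)$. As functions of $u$,
$$M=\frac{1-x}2,\qquad K=M+\Gamma,\qquad \Gamma=\frac{1-x^{1+h}-(1-x)^{1+h}}4\ge0 .$$

For a predictor $X_e$ with class-conditional laws $P_1$ and $P_0$, let $z_e=(P_1-P_0)/(P_1+P_0)$, evaluated at the observed value. Let $E_*$ denote expectation under $(P_1+P_0)/2$, so that $E_*z_e=0$. At a node where $X_e$ is unused, its law has density $1+uz_e$ with respect to $(P_1+P_0)/2$. The child lies at
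$$u\oplus z_e=\frac{u+z_e}{1+uz_e}.$$
On the half-logit scale $\operatorname{artanh}u$, the operation $\oplus$ is addition. A tree $T$ on unused predictors can be treated as a single predictor, with its own $z_T$.

We measure the strength of a predictor at scale $s>0$ with
$$\varphi_s(z)=\frac{z^2}{s+|z|}.$$
All maxima over $e$ are over the unused predictors, and are zero if there are none.

**Proposition 3:** A tree $T$ of depth at most $k$ satisfies $E_*\varphi_s(z_T)\le4k\max_eE_*\varphi_s(z_e)$.

Let $\Delta_e$ and $D_e$ be the gains of $X_e$ under $K$ and $M$, and let $\Delta=\max_e\Delta_e$. Call a node *interior* if $h^2\le x\le1-h^2$. At such a node put
$$v_e=E_*\varphi_x(z_e)/x,\qquad \eta=k\max_e v_e .$$

**Proposition 4:** At an interior node, $\Gamma\lesssim h\ell r$ and
$$D_e+h\,r\,v_e\ \lesssim\ \Delta_e\ \lesssim\ D_e+h\ell\,r\,v_e. \tag{3}$$
At all other nodes $\Gamma\lesssim h^2$. If $x<h^2$, then $\Delta_e\gtrsim h\,E_*\varphi_{h^2}(z_e)$.

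Both propositions are proved in Appendix 1.

### 4.2 The remaining value of a competitor

Fix a tree $T$ of depth at most $k$, and follow a random case down the greedy tree. Let $\mathcal F_t$ be generated by its node at depth $t$. Let $\tilde{\mathcal F}_t$ be generated by this node together with the leaf of the case in $T$. Put
$$u_t=E[2Y-1\mid\mathcal F_t],\qquad \tilde u_t=E[2Y-1\mid\tilde{\mathcal F}_t].$$
Both are martingales. By conditional independence, a predictor that has not been observed retains its class-conditional laws in either filtration.

The *remaining value* of $T$ is
$$A_t=M(u_t)-E[M(\tilde u_t)\mid\mathcal F_t]\ge0 .$$
It is the $M$-gain of the tree $T_t$ obtained from $T$ by skipping the splits already decided at the node. The criterion is symmetric, so in statements about a single node we may assume $u_t=-x\le0$. Then
$$A_t=E[\tilde u_t^+\mid\mathcal F_t]=E_*(z_{T_t}-x)^+,\qquad D_e=E_*(1+u_tz_e)(u_t\oplus z_e)^+ .$$

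For $|z|\le1$ we have $(z-x)^+\le2(1-x)\varphi_x(z)$. By Proposition 3, interior nodes therefore satisfy
$$A_t\le8r\eta. \tag{4}$$
If $x>1-h^2$, then $A_t\le M\le h^2$. If $x<h^2$, then $A_t\le E_*|z_{T_t}|\le h^2+2E_*\varphi_{h^2}(z_{T_t})$. With Propositions 3 and 4 we obtain, at every node,
$$A_t\lesssim h^2+N\Delta,\qquad N:=k/h. \tag{5}$$

### 4.3 Loud, quiet and critical nodes

Call a node *quiet* if it is interior and $k\Delta\le h^2\ell r$, and *loud* otherwise. From Proposition 4 and (5),
$$\text{loud:}\quad \Gamma+A_t\lesssim h^2+N\Delta, \tag{6}$$
$$\text{quiet:}\quad \eta\lesssim h\ell,\qquad k\max_eD_e\lesssim h^2\ell. \tag{7}$$

Let $g$ be the greedy choice at a quiet node with $\eta>h^2$. By (3),
$$hr\eta/k\lesssim\Delta_g\lesssim D_g+h\ell r v_g .$$
Hence either $r\eta\lesssim ND_g$, or
$$v_g\ge c\,\eta/(k\ell). \tag{8}$$
Call a quiet node *critical* if $\eta>h^2$ and (8) holds. By (4), all other quiet nodes satisfy
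$$A_t\lesssim h^2+ND_g. \tag{9}$$

Critical nodes are the real difficulty. No single split lowers the misclassification rate by much, but several together may: one carries a case close to the threshold, and the others push it across. The next proposition shows that this is the only mechanism that matters.

The *type* of a critical node is the pair $(s,\xi)$ of powers of two with $s\le x<2s$ and $\xi\le\eta<2\xi$. There are $O(\ell^2)$ types, and $\xi\lesssim h\ell$. For a given type put
$$w=s\sqrt\xi,\qquad \rho^*=c_0\,s\xi/(h\ell),$$
where the absolute constant $c_0$ is small enough that $\rho^*\le s/4$. Since $h$ is small, we also have $w\le s/8$ and $2\ell w\le s/2$.

Call an outcome $z$ *large* if $|z|>s/8$, *medium* if $w<|z|\le s/8$, and *small* otherwise. Consider the predictors that $T$ queries for the case at hand and that the greedy tree has not used in its first $t$ splits. Let $n_t$ be the number of large outcomes among them, and let
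$$\rho_t=2\ell w+\sum_{\text{medium}}|\operatorname{artanh}z_e| .$$
For a fixed type, $n_t$ and $\rho_t$ are $\tilde{\mathcal F}_t$-measurable and nonincreasing in $t$.

**Proposition 5:** At a critical node of type $(s,\xi)$,
$$P(n_t\ge1\mid\mathcal F_t)\lesssim\xi,\qquad E[\rho_t^2\,n_t\mid\mathcal F_t]\lesssim\ell^2s^2\xi^2, \tag{10}$$
$$A_t\lesssim h^2\ell^4+E\big[\rho_t\,1\{n_t\ge1,\ \rho_t\le\rho^*,\ |\tilde u_t|\le2\rho_t\}\mid\mathcal F_t\big]. \tag{11}$$

The proof is in Appendix 2.

## 5 Proof of the Upper Bound

Write $\mathrm{err}_t=E\,M(u_t)$ and $\widetilde{\mathrm{err}}_t=E\,M(\tilde u_t)$. Both are nonincreasing, and $\widetilde{\mathrm{err}}_0=\mathrm{err}(T)$.

Merging a greedy solution with its competitor is a classical device (Nemhauser, Wolsey and Fisher 1978; Golovin and Krause 2011). The classical argument uses only that the merged solution is no worse than the competitor. We also count the *improvement of the merged tree* as progress. At a critical node, (8) says that the greedy split moves $\tilde u_t$, so $\tilde u_t$ cannot stay near zero for long without lowering $\widetilde{\mathrm{err}}_t$.

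### 5.1 Progress in one phase

Let $J=\lceil N\ell^2\rceil$. A *phase* is a range of depths from $t_0$ to $t_1=t_0+2J$. Put
$$\Pi=\mathrm{err}_{t_0}-\mathrm{err}_{t_1},\qquad \tilde\Pi=\widetilde{\mathrm{err}}_{t_0}-\widetilde{\mathrm{err}}_{t_1}.$$

**Proposition 6:** In every phase,
$$\mathrm{err}_{t_0}-\widetilde{\mathrm{err}}_{t_0}\ \lesssim\ h^2\ell^4+\Pi+\tilde\Pi. \tag{12}$$

Proof: Let $\sigma_1<\sigma_2<\cdots$ be the depths $\ge t_0$ at which the case is at a loud node, and $\tau_1<\tau_2<\cdots$ those at which it is at a quiet node. Times that do not occur are set to $\infty$. These are stopping times, and $\sigma_i\wedge\tau_j<t_1$ for $i\le J+1$ and $j\le J$. By optional stopping, for all $i,j\le J$,
$$\mathrm{err}_{t_1}-\widetilde{\mathrm{err}}_{t_0}\le E\,A_{\sigma_i\wedge\tau_j}\le E[A_{\sigma_i};\sigma_i<\tau_J]+E[A_{\tau_j};\tau_j<t_1]. \tag{13}$$
The left sides of (12) and (13) differ by $\Pi$. It therefore suffices to find one good $i$ and one good $j$.

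*Loud nodes.* Let $y_i=E[\Delta\text{ at depth }\sigma_i;\ \sigma_i<\tau_J]$, and put
$$\Phi_i=E\,M(u_{\sigma_i\wedge\tau_J})-\mathrm{err}_{t_1}+E[\Gamma(u_{\sigma_i});\sigma_i<\tau_J]\ \ge0 .$$
On $\{\sigma_i<\tau_J\}$, the case contributes $K(u_{\sigma_i})$ to $\Phi_i$ and at most $K(u_{\sigma_{i+1}\wedge\tau_J})$ to $\Phi_{i+1}$. Elsewhere the two contributions agree. Since $K(u_t)$ is a supermartingale,
$$\Phi_i-\Phi_{i+1}\ge y_i .$$

By (6), $\Phi_i\lesssim\Pi+h^2+Ny_i$. Suppose that $Ny_i\ge\Pi+h^2$ for all $i\le J$. Then $\Phi_i+h^2\lesssim Ny_i$, so $\Phi_i+h^2$ shrinks by a factor $1-c/N$ at each step. As $\Phi_1+h^2\le1$, this gives $h^2\le\exp(-c\ell^2)$, which is false for small $h$. Hence some $i$ has $Ny_i<\Pi+h^2$, and by (6),
$$E[A_{\sigma_i};\sigma_i<\tau_J]\lesssim h^2+\Pi. \tag{14}$$

*Quiet nodes.* The expected $M$-gains of the greedy splits in the phase add up to $\Pi$. By (9) and (11),
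$$\sum_{j\le J}E[A_{\tau_j};\tau_j<t_1]\lesssim Jh^2\ell^4+N\Pi+\sum_{(s,\xi)}U_{s,\xi}. \tag{15}$$
Here $U_{s,\xi}$ is the expected sum of
$$\rho_t\,1\{n_t\ge1,\ \rho_t\le\rho^*,\ |\tilde u_t|\le2\rho_t\}$$
over the depths $t_0\le t<t_1$ at which the node is critical of type $(s,\xi)$.

Fix a type, and let $\nu$ be the first such depth. Put
$$\rho=\min(\rho_\nu,\rho^*),\qquad \mathcal E=\{\nu<t_1,\ n_\nu\ge1\}.$$
Both are $\tilde{\mathcal F}_\nu$-measurable. Call a depth $t$ in $[\nu,t_1)$ a *visit* if its node has the given type and $|\tilde u_t|\le2\rho$. Because $n_t$ and $\rho_t$ are nonincreasing,
$$U_{s,\xi}\le E[\rho\,1_{\mathcal E}\cdot\#\text{visits}].$$

At each visit the greedy tree splits on a predictor $X_g$ that it has not used before. At most $k$ of these predictors are also queried by $T$. At the other visits, which we call *fresh*, $X_g$ is unobserved in $\tilde{\mathcal F}_t$, and $\tilde u_{t+1}=\tilde u_t\oplus z_g$.

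We count fresh visits with the convex function $f(u)=\sqrt{u^2+\rho^2}$, as in the usual bound for the local time of a martingale. If $|\tilde u_t|\le2\rho\le1/2$ and $|z|\le\rho/2$, then $|\tilde u_t\oplus z|\le3\rho$, and there $f''\gtrsim1/\rho$. Formulas (17) and (18) of Appendix 1, together with $\rho\le x$ and (8), give at a fresh visit
$$E[f(\tilde u_{t+1})-f(\tilde u_t)\mid\tilde{\mathcal F}_t]\gtrsim E_*\varphi_\rho(z_g)\ge x\,v_g\gtrsim\frac{s\xi}{k\ell}.$$
At all other depths $t\ge\nu$ this drift is nonnegative. Since $|u|\le f(u)\le|u|+\rho$,
$$E[\#\text{fresh visits}\mid\tilde{\mathcal F}_\nu]\lesssim\frac{k\ell}{s\xi}\Big(\rho+E\big[\,|\tilde u_{t_1}|-|\tilde u_\nu|\ \big|\ \tilde{\mathcal F}_\nu\big]\Big).$$
The last conditional expectation is nonnegative, and its integral over $\{\nu<t_1\}$ is at most $2\tilde\Pi$. Multiply by $\rho1_{\mathcal E}$, apply (10) at depth $\nu$, and add the visits that are not fresh. Using $\xi\lesssim h\ell$, we get
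$$U_{s,\xi}\lesssim k\xi+\frac{k\ell}{s\xi}\big(\ell^2s^2\xi^2+\rho^*\tilde\Pi\big)\lesssim N\,(h^2\ell^4+\tilde\Pi).$$

There are $O(\ell^2)$ types, and $J\ge N\ell^2$. Dividing (15) by $J$, we find some $j$ with
$$E[A_{\tau_j};\tau_j<t_1]\lesssim h^2\ell^4+\Pi+\tilde\Pi. \tag{16}$$
Now (13), (14) and (16) prove (12). ∎

### 5.2 Iteration of phases

At depth $2jJ$, put
$$d_j=\mathrm{err}_{2jJ}-\mathrm{err}(T),\qquad \tilde d_j=\mathrm{err}(T)-\widetilde{\mathrm{err}}_{2jJ}\ge0,\qquad Z_j=\tilde d_j-d_j .$$
Proposition 6 says that, for an absolute constant $C_1\ge1$,
$$d_j+\tilde d_j\le C_1\,(h^2\ell^4+Z_{j+1}-Z_j).$$
Let $\varepsilon=2C_1h^2\ell^4$. As long as $d_j>\varepsilon$, we have $|Z_j|\le1/2$ and
$$Z_{j+1}-Z_j\ge\frac{d_j+\tilde d_j}{2C_1}\ge\frac{\max(|Z_j|,\varepsilon)}{2C_1}.$$
Such a sequence contracts geometrically while it is below $-\varepsilon$. It crosses $[-\varepsilon,\varepsilon]$ in $O(1)$ steps, and then it grows geometrically. This can last for only $O(\ell)$ phases.

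Hence $d_j\le\varepsilon$ at some depth $2jJ\lesssim k\ell^3/h$. Further splits do not increase the error, and Theorem 2 is proved. ∎

## 6 Unequal Costs and Limitations

Theorem 2 carries over to misclassification costs $c$ for class 0 and $1-c$ for class 1. In the notation of Section 3.1, one grows the tree with the criterion
$$q\mapsto\mathcal K_h\big((1-c)q,\ c(1-q)\big).$$
This amounts to using $K_h$ under a reweighted class prior. The cost-weighted loss of any tree is its misclassification rate under that prior, times a fixed factor of at most one.

Our results concern population gains and depth. They do not address estimation error, pruning, or the number of leaves. A factor $\log^5(1/\varepsilon)$ separates the upper and lower bounds on depth, and we have not determined the correct power. Finally, Theorem 1 is about one information criterion used at all nodes. It leaves open whether criteria that change with depth can do better.

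## Appendix 1: Proofs of Propositions 3 and 4

**Proposition 3.** This is an inequality of the von Bahr–Esseen (1965) type. The derivative $\varphi_s'$ is odd, and it is increasing and concave on $[0,\infty)$. Hence $|\varphi_s'(u+y)-\varphi_s'(u)|\le2\varphi_s'(|y|)$, and by integration
$$\varphi_s(u+y)\le\varphi_s(u)+\varphi_s'(u)\,y+2\varphi_s(y).$$

Run $T$ under equal class priors. The node values form a martingale from $0$ to $z_T$. An increment from $u$ is $y=z(1-u^2)/(1+uz)$, where $z$ has density $1+uz$. Because $1-u^2\le2(1+uz)$,
$$(1+uz)\,\varphi_s(y)=\frac{z^2(1-u^2)^2}{s(1+uz)+|z|(1-u^2)}\le2\varphi_s(z).$$
Each of the at most $k$ steps therefore adds at most $4\max_eE_*\varphi_s(z_e)$. ∎

**Two facts about curvature.** For a function $f$ on $[-1,1]$, let $\psi(z)=(1+uz)f(u\oplus z)$. The expected change of $f$ in a split is $E_*\psi(z)-\psi(0)$. If $f$ is convex, so is $\psi$. Wherever $f$ is twice differentiable,
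$$\psi''(z)=f''(u\oplus z)\,\frac{(1-u^2)^2}{(1+uz)^3}. \tag{17}$$
Suppose $\psi$ is convex and $\psi''\ge\kappa$ almost everywhere on $|z|\le s/2$. Then $\psi$ exceeds a supporting line at $0$ by at least $\kappa\min(z^2/2,\,s|z|/4)$. Since $E_*z=0$,
$$E_*\psi(z)-\psi(0)\ge\tfrac14\,\kappa s\,E_*\varphi_s(z). \tag{18}$$

**Proposition 4.** The function $\Gamma$ is Lipschitz with constant $1/2$ and vanishes at $x=0$ and $x=1$. This gives $\Gamma\lesssim h^2$ at nodes that are not interior. From $1-y^h\le h\log(1/y)$ we get, at interior nodes,
$$\Gamma\lesssim h\ell r,\qquad |\Gamma'|=\tfrac{1+h}4\,|(1-x)^h-x^h|\lesssim h\ell .$$
For $u\ne0$, with derivatives taken in $u$,
$$-K''=-\Gamma''=\tfrac14h(1+h)\,[x^{h-1}+(1-x)^{h-1}].$$

Consider an interior node and $|z|\le x/2$. Then $u'=u\oplus z$ has the sign of $u$, and
$$x/3\le|u'|\le3x,\qquad 1-u'^2=\frac{(1-u^2)(1-z^2)}{(1+uz)^2}\asymp1-x .$$
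Since $y^h\asymp1$ for $h^2\lesssim y\le1$, it follows that $-K''(u')\asymp h/r$. By (17), the functions $\psi$ belonging to $-K$ and to $-\Gamma$ both have $\psi''\asymp hr/x^2$ on this range.

Now (18) gives $\Delta_e\gtrsim hrv_e$. Moreover $K-\frac{1-h}2M$ is concave, so $\Delta_e\ge\frac{1-h}2D_e$. This proves the lower bound in (3).

For the upper bound, let $\psi\le0$ belong to $-\Gamma$, so that
$$\Delta_e-D_e=E_*[\psi(z_e)-\psi(0)-\psi'(0)z_e].$$
For $|z|\le x/2$ the integrand is $\lesssim hrz^2/x^2$. For $|z|>x/2$ it is at most
$$\Gamma(u)+|u\Gamma(u)+(1-u^2)\Gamma'(u)|\,|z|\lesssim h\ell r\,|z|/x .$$
In both cases it is $\lesssim h\ell r\,\varphi_x(z)/x$.

Finally, if $x<h^2$ and $|z|\le h^2/2$, then $|u'|\le3h^2$ and $-K''(u')\gtrsim1/h$. The last claim follows from (17) and (18) with $s=h^2$. ∎

## Appendix 2: Proof of Proposition 5

We condition on the node, assume $u=u_t=-x$, and run $T_t$. At each of its at most $k$ steps, the conditional law of the outcome has density $1+u'z\le2$, where $u'$ is the current node value. Every unused predictor has $E_*\varphi_x(z_e)\le4s\xi/k$.

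Write $\zeta=\operatorname{artanh}z$. For outcomes that are not large, $|\zeta|\le2|z|$ and $\zeta=z+O(z^2)$. The following bounds therefore hold under $E_*$, and also conditionally at every step:
$$P(\text{large})\lesssim\frac\xi k,\qquad E[\zeta^2;\text{not large}]\lesssim\frac{w^2}k,\qquad E[|z|;\text{not small}]\lesssim\frac wk. \tag{19}$$

**Moments.** Let $Q$ be the sum of $|\zeta|$ over the medium outcomes, so that $\rho_t=2\ell w+Q$. A product of nonnegative terms from distinct steps has expectation at most the product of their conditional bounds. No outcome is both medium and large. Expanding and using (19), we get
$$E\,n_t\lesssim\xi,\qquad E\,n_t(n_t-1)\lesssim\xi^2,\qquad E\,Q^2n_t\lesssim w^2\xi .$$
This proves (10).

**Three exceptional events.**

1. *Two large outcomes.* By the second moment bound, $P(n_t\ge2)\lesssim\xi^2$.

2. *Small outcomes add up.* Since $E_*z=0$, (19) shows that $\zeta1_{\rm small}$ has conditional mean $O(w/k)$. Its conditional second moment is $O(w^2/k)$, and its size is at most $2w$. Hence $\exp(\pm\zeta1_{\rm small}/w)$ has conditional mean at most $1+C/k$. By the maximal inequality for nonnegative supermartingales, the probability that some partial sum of the small $\zeta$ exceeds $2\ell w$ in absolute value is $\lesssim\exp(-2\ell)=h^2$.

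3. *Medium outcomes add up.* Put $\theta=(4/s)\log(1/\xi)$. For $0\le y\le s/4$, the power series gives
$$\exp(\theta y)\le1+\theta y+(4y/s)^2/\xi .$$
As $\theta w\lesssim1$, (19) shows that $\exp(\theta|\zeta|1_{\rm medium})$ has conditional mean at most $1+C/k$. Thus $P(Q>s/2)\lesssim\exp(-\theta s/2)=\xi^2$.

Together these events contribute $O(h^2\ell^2)$ to $A_t=E\,\tilde u_t^+$.

**The remaining event.** Outside the exceptional events, consider any initial part of the path. The sum of $\zeta$ over its outcomes that are not large is at most $\rho_t\le s$ in absolute value.

If $n_t=0$, then $\operatorname{artanh}\tilde u_t\le-\operatorname{artanh}x+s\le0$, and there is no contribution to $A_t$.

If $n_t=1$, let $z^*$ be the large outcome. Since $\tanh$ is 1-Lipschitz, $|\tilde u_t-u\oplus z^*|\le\rho_t$. This also holds when $z^*=\pm1$, where the difference is zero. It follows that
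$$\tilde u_t^+\le2\,(u\oplus z^*)^++2\rho_t\,1\{|\tilde u_t|\le2\rho_t\}. \tag{20}$$

Just before the large outcome, $|\operatorname{artanh}u'-\operatorname{artanh}u|\le s\le1$. This implies $1\pm u'\le\exp(2)(1\pm u)$, and hence $1+u'z\le\exp(2)(1+uz)$ for all $|z|\le1$. Summing over the step at which the large outcome occurs, the first term of (20) contributes at most
$$2\exp(2)\,k\max_eE_*(1+uz_e)(u\oplus z_e)^+\lesssim k\max_eD_e\lesssim h^2\ell,$$
by (7).

By (10), the part of the second term with $\rho_t>\rho^*$ contributes at most
$$2\,E[\rho_t^2n_t]/\rho^*\lesssim h\ell^3s\xi\lesssim h^2\ell^4 .$$
The rest of the second term is at most twice the expectation in (11). ∎
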